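# A Converse to the Single-Cut Theorem for Two-Term Disjunctions on the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A homogeneous two-term disjunction on a regular cone gives rise to a family of convex inequalities, one for each ratio between the multipliers of the two terms. Yıldız and Cornuéjols proved that, on the second-order cone, one member of this family describes the convex hull whenever the terms are strictly feasible and not nested. We determine which cones share this property. In dimension at least three they are, up to linear isomorphism, the second-order cones and $\mathbb{R}^3_+$. In dimension at least four, a number of members bounded independently of the disjunction suffices only for second-order and polyhedral cones. No smoothness is assumed. On every other semialgebraic cone of dimension at least four, including the positive semidefinite cones of order at least three, some disjunction requires infinitely many members.

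**Keywords:** Mixed-integer conic programming, disjunctive cuts, second-order cone, lower bounds

## 1 Introduction

Let $C\subseteq\mathbb{R}^d$ be the continuous relaxation of a mixed-integer conic set, and suppose that every feasible solution lies in one of the sets

$$C_1:=\{x\in C:\ l_1^\top x\ge l_{1,0}\}\quad\text{and}\quad C_2:=\{x\in C:\ l_2^\top x\ge l_{2,0}\}.$$

For any $\beta>0$, this disjunction is equivalent to the nonconvex constraint

$$\max\{l_1^\top x-l_{1,0},\ \beta(l_2^\top x-l_{2,0})\}\ge0. \tag{1}$$

Replacing the left-hand side by its concave envelope over $C$ gives a valid convex inequality, which we call the *cut with ratio $\beta$*. It collects all linear disjunctive cuts whose multipliers on the two terms are in the proportion $1:\beta$. We ask on which sets one such cut, or a bounded number of them, is always enough to describe $\overline{\operatorname{conv}}(C_1\cup C_2)$.

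On the nonnegative orthant these are the disjunctive cuts of Balas [3]. Closed-form cuts for split disjunctions on ellipsoids, on the second-order cone, and on its cross-sections were found by Dadush et al. [6], Andersen and Jensen [2], and Modaresi et al. [12]. Belotti et al. [4] treated disjoint disjunctions under a boundedness assumption. Kılınç-Karzan and Yıldız [10] grouped linear cuts by their multipliers and computed the resulting family on the second-order cone. They also studied inhomogeneous disjunctions for which one member is not enough. Yıldız and Cornuéjols [16] then showed that one well-chosen ratio suffices for homogeneous disjunctions on the second-order cone, and for general disjunctions on ellipsoids and paraboloids. Burer and Kılınç-Karzan [5] and Modaresi and Vielma [13] replaced the disjunction by a nonconvex quadratic. The work closest to ours is that of Yıldız and Kılınç-Karzan [17], who derived the family on arbitrary regular cones, including the positive semidefinite cone, and gave conditions under which one member suffices. To our knowledge, the cones on which one member always suffices have not been identified.

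We identify these cones and prove a stronger converse to [16]: in dimension at least four, allowing any fixed number of cuts admits no cones other than second-order and polyhedral ones. The result characterizes ellipsoidal cones, in the tradition of [9], although we use none of the earlier characterizations. Our lower bounds concern the family of cuts just defined and general two-term disjunctions. They make no claim about extended formulations or about split disjunctions alone.

Section 2 gives a test showing that a ratio cannot be omitted, and applies it to polyhedral and three-dimensional cones. Section 3 analyzes disjunctions in which one term is very thin. Section 4 proves the main result, Theorem 2, derives its consequences for cross-sections, and closes with two examples.

A cone is *regular* if it is closed, convex, pointed, and full-dimensional. We write $K^*$ for the dual cone, $\mathbb{L}^n:=\{x:\|\tilde x\|\le x_n\}$ with $\tilde x:=(x_1;\dots;x_{n-1})$, and $\cong$ for linear isomorphism. A point $p\in\operatorname{bd}K$ is *smooth* if, up to scaling, exactly one nonzero $\alpha\in K^*$ satisfies $\alpha^\top p=0$. We call $\alpha$ the *normal* of $p$. Almost all boundary points are smooth. The open ball of radius $r$ around $\zeta$ is $U_r(\zeta)$, and $U_r:=U_r(0)$.

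## 2 Homogeneous Two-Term Disjunctions on a Regular Cone

Let $K\subseteq\mathbb{R}^n$ be a regular cone with $n\ge3$, and let

$$Q_i:=\{x\in K:\ c_i^\top x\ge0\},\qquad Q:=\operatorname{conv}(Q_1\cup Q_2)=Q_1+Q_2.$$

The cone $Q$ is closed because $K$ is pointed. We call $(c_1,c_2)$ *admissible* if it satisfies the two assumptions of [16].

**Assumption 1.** *Neither of $Q_1$ and $Q_2$ contains the other.*

**Assumption 2.** *Both $Q_1$ and $Q_2$ meet $\operatorname{int}K$.*

These imply $c_i\notin\pm K^*$, and $c_i\notin-K^*$ gives $Q_i^*=K^*+\mathbb{R}_+c_i$. For $\beta>0$ and $x\in K$, let $M_\beta:=(c_1+K^*)\cap(\beta c_2+K^*)$ and

$$f_\beta(x):=\inf_{\mu\in M_\beta}\mu^\top x=\max\{c_1^\top y+\beta c_2^\top(x-y):\ y\in K,\ x-y\in K\}. \tag{2}$$

The equality is conic duality. The function $f_\beta$ is the concave envelope of $\max\{c_1^\top x,\beta c_2^\top x\}$ over $K$, so the cut with ratio $\beta$ is $f_\beta(x)\ge0$. On $\operatorname{int}K$, $f_\beta$ is continuous and the infimum is attained. Every vector of $Q^*\setminus K^*$ is a positive multiple of a vector in some $M_\beta$. Hence the cuts with all ratios, together with $x\in K$, describe $Q$.

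Let $\nu(K)$ be the least positive integer $N$ such that, for every admissible pair, $Q$ is described by $x\in K$ and at most $N$ of these cuts. Let $\nu(K):=\infty$ if no such $N$ exists. This quantity is invariant under linear isomorphisms.

For $K=\mathbb{L}^n$ and $c_1-\beta c_2\notin\pm\mathbb{L}^n$, the computation in [10] gives

$$2f_\beta(x)=(c_1+\beta c_2)^\top x+\sqrt{((c_1-\beta c_2)^\top x)^2+\mathcal N_\beta\,(x_n^2-\|\tilde x\|^2)}, \tag{3}$$

where $\mathcal N_\beta:=\|\tilde c_1-\beta\tilde c_2\|^2-(c_{1,n}-\beta c_{2,n})^2$.

**Theorem 1** ([16], Theorem 2)**.** *For an admissible pair on $\mathbb{L}^n$, the cut whose ratio satisfies $\|\tilde c_1\|^2-c_{1,n}^2=\beta^2(\|\tilde c_2\|^2-c_{2,n}^2)$ describes $Q$. Thus $\nu(\mathbb{L}^n)=1$.*

We call a ratio $\beta$ *forced* if some $x\in\operatorname{int}K\cap\operatorname{bd}Q$ has $f_{\beta'}(x)>0$ for all $\beta'\ne\beta$. By continuity at $x$, a finite family of cuts that describes $Q$ must use every forced ratio.

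**Lemma 1.** *Let $(c_1,c_2)$ be admissible, and let $p$ be a smooth point with normal $\alpha$ and $c_1^\top p=0$. Suppose that $\mu:=s\alpha+c_1\in Q_2^*$ for some $s>0$, and that $p'\in Q_2$ satisfies $\mu^\top p'=0<\alpha^\top p'$. If exactly one $\beta>0$ satisfies $\mu-\beta c_2\in K^*$, then this $\beta$ is forced.*

*Proof.* Let $x:=p+p'\in Q$. A nonzero vector of $K^*$ vanishing at $x$ would vanish at both $p$ and $p'$, which is impossible. Thus $x\in\operatorname{int}K$. Since $0\neq\mu\in Q^*$ and $\mu^\top x=0$, we also have $x\in\operatorname{bd}Q$.

Suppose $f_{\beta'}(x)=0$. Then some $\mu'\in M_{\beta'}$ vanishes at $x$, hence at $p$ and $p'$. Vanishing at $p$ gives $\mu'=s'\alpha+c_1$, and vanishing at $p'$ gives $s'=s$. Therefore $\mu-\beta'c_2\in K^*$ and $\beta'=\beta$. $\square$

We first dispose of polyhedral cones and of dimension three.

**Proposition 1.** *If $K$ is polyhedral, then $n-2\le\nu(K)<\infty$. Moreover, $\nu(\mathbb{R}^n_+)=n-2$.*

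*Proof.* The number of extreme rays of $Q$, and hence its number of facets, is bounded in terms of $K$. Each facet needs at most one cut, so $\nu(K)<\infty$.

Let $v_1,\dots,v_n$ be linearly independent generators of extreme rays, and let $w:=\sum_jv_j\in\operatorname{int}K$. Choose $c\ne0$ orthogonal to $v_1,\dots,v_{n-2},w$. Choose $e_1,e_2\in\operatorname{int}K^*$ so that the numbers $e_1^\top v_j/e_2^\top v_j$ are distinct. For small $\delta>0$, the pair $c_1:=c-\delta e_1$, $c_2:=-c-\delta e_2$ is admissible.

Fix $j\le n-2$. Then $v_j\notin Q$, since $v_j$ is extreme and violates both terms. Take $w'$ with $c^\top w'>0$ and $w\pm w'\in K$. The points $v_j+t(w\pm w')$ lie in $Q_1$ and $Q_2$, respectively, for some $t=O(\delta)$. Hence $x:=v_j+tw$ lies in $\operatorname{int}K\cap\operatorname{bd}Q$ for some positive $t=O(\delta)$. Write $x=y_1+y_2$ with $y_i\in Q_i$.

Suppose $f_\beta(x)=0$, and let $\mu=c_1+\alpha_1=\beta c_2+\alpha_2$ with $\alpha_i\in K^*$ vanish at $x$. Then $c_i^\top y_i=\alpha_i^\top y_i=0$. Together with $c^\top x=0$, this gives $e_1^\top y_1=e_2^\top y_2$. As $\delta\to0$, both $y_i$ therefore tend to positive multiples of $v_j$. For small $\delta$, every facet of $K$ containing $y_i$ contains $v_j$, so $\alpha_i^\top v_j=0$. It follows that $\beta=e_1^\top v_j/e_2^\top v_j$. We have found $n-2$ forced ratios.

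Now let $K=\mathbb{R}^n_+$. The cut with ratio $\beta$ is $\mu(\beta)^\top x\ge0$, where $\mu(\beta):=\max\{c_1,\beta c_2\}$ componentwise. This vector is piecewise affine in $\beta$, is nonnegative at $0$, and has nonnegative final slope. So the breakpoints suffice. They are the ratios $\beta_1\le\dots\le\beta_k$ of the form $c_{1,j}/c_{2,j}$ with $c_{1,j}c_{2,j}>0$. We may assume $k\ge n-1$.

Suppose the remaining index, if there is one, has $c_{2,j}\le0\le c_{1,j}$. If the entries defining $\beta_1$ are negative, then $\mu(\beta_1)\ge\mu(\beta_2)$. If they are positive, then $\mu(\beta_1)/\beta_1\ge\mu(\beta_2)/\beta_2$. Either way, $\beta_1$ can be dropped. Symmetrically, $\beta_k$ can be dropped if the remaining index, if any, has $c_{1,j}\le0\le c_{2,j}$. One reduction applies when $k=n-1$, and both apply when $k=n$. $\square$

**Proposition 2.** *If $n=3$, then $\nu(K)\le2$, and $\nu(K)=1$ if and only if $K\cong\mathbb{L}^3$ or $K\cong\mathbb{R}^3_+$.*

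*Proof.* In a compact planar base of $K$, the set $Q$ is the convex hull of two boundary arcs. It is obtained from the base by cutting along at most two chords, so $\nu(K)\le2$. The "if" part follows from Theorem 1 and Proposition 1.

Suppose $\nu(K)=1$ and $K\not\cong\mathbb{R}^3_+$. Then there are smooth points $p_1,\dots,p_4$, in cyclic order, with pairwise nonparallel normals $\alpha_i$. For any such points, $a_{ij}:=\alpha_i^\top p_j$ is positive when $i\ne j$. Scale the points so that $p_1+p_3=p_2+p_4$. Let $c_1$ take the value $0$ at $p_1,p_4$ and $-1$ at $p_2,p_3$. Let $c_2$ take the value $0$ at $p_2,p_3$ and $-1$ at $p_1,p_4$.

This pair is admissible, so one ratio $\beta$ describes $Q$. Since $p_1+p_2\in\operatorname{int}K\cap\operatorname{bd}Q$, some $\mu\in M_\beta$ vanishes at $p_1$ and $p_2$. Necessarily

$$\mu=c_1+\alpha_1/a_{12}=\beta(c_2+\alpha_2/a_{21}).$$

From $\mu^\top p_4=\mu^\top p_3$ we get $\beta=a_{14}a_{21}/(a_{12}a_{23})$. The same argument at $p_3+p_4$ gives $\beta=a_{41}a_{34}/(a_{43}a_{32})$. Hence, for every scaling of the points and normals,

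$$a_{12}a_{23}a_{34}a_{41}=a_{21}a_{32}a_{43}a_{14}. \tag{4}$$

If the base had an edge, we could move $p_1$ along it, and $a_{41}/a_{21}$ would stay constant. Then $\alpha_1,\alpha_2,\alpha_4$ would be linearly dependent, which is impossible for three distinct extreme rays of $K^*$. So the base is strictly convex.

Consider the triple ratio $T_{ijk}:=a_{ij}a_{jk}a_{ki}/(a_{ji}a_{kj}a_{ik})$, a standard projective invariant (see [8]). By (4), $T_{123}T_{134}=1$. Thus the triple ratio of three cyclically ordered smooth points is unchanged when one point moves between the other two. It is therefore constant, and the constant is $1$.

Choose coordinates $(u;v;z)$ in which $p_1=\alpha_2=(0;0;1)$ and $p_2=\alpha_1=(0;1;0)$. The section $v=1$ of $K$ is the epigraph of a convex function $\varphi(u)$. For $p_3=(u;1;\varphi(u))$, the equation $T_{123}=1$ reads $u\varphi'(u)=2\varphi(u)$. So $\varphi(u)=k_\pm u^2$ on the two sides of $0$. Its domain is $\mathbb{R}$ because the base has no edge. Repeating the argument with another $p_2$ gives $k_+=k_-$, and $K\cong\mathbb{L}^3$. $\square$

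## 3 Disjunctions with a Thin Term

In this section $n\ge4$, and we study the consequences of the following assumption.

**Assumption 3.** *There is an integer $N$ such that no admissible pair on $K$ has more than $N$ forced ratios.*

We will fix $Q_1$ and let $Q_2$ shrink toward the boundary of $K$. In the limit, the forced ratios are governed by a quadratic form. Assumption 3 then becomes a differential equation for $\operatorname{bd}K$.

We use four standard facts; see [1] and [14, Chapter 13]. Let $\psi$ be a convex function on an open convex subset of $\mathbb{R}^k$.

* **(F1)** The gradient $\nabla\psi$ exists almost everywhere. Relative to its domain, it is continuous everywhere and differentiable almost everywhere (Alexandrov).
* **(F2)** The distributional Hessian is $D^2\psi=B\sigma$, where $\sigma:=\Delta\psi$ is a Radon measure and $B(\cdot)$ is positive semidefinite with trace one. At $\sigma$-almost every $\zeta$ (Besicovitch),
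$$\liminf_{r\to0}\frac{\sigma(U_r(\zeta))}{r^k}>0\quad\text{and}\quad\lim_{r\to0}\frac{|D^2\psi-B(\zeta)\sigma|(U_r(\zeta))}{\sigma(U_r(\zeta))}=0. \tag{5}$$
* **(F3)** The measure $\partial_w^2\psi=(w^\top Bw)\sigma$ is the integral, over the lines with direction $w$, of the second derivatives of the restrictions of $\psi$ to those lines.
* **(F4)** If two functions are defined almost everywhere and are differentiable almost everywhere relative to their domains, their differentials agree at almost every point where their values agree.

For $e\in K^*\setminus\{0\}$, define

$$\Psi(\mu):=\sup\{-\mu^\top x:\ x\in K,\ e^\top x=1\}.$$

This function is sublinear, satisfies $\Psi(\mu+te)=\Psi(\mu)-t$, and has $K^*=\{\Psi\le0\}$. It is finite on the open cone $G:=\operatorname{int}K^*+\mathbb{R}e$. Let $\sigma:=\Delta\Psi$ on $G$.

Call $\zeta\in G\setminus\mathbb{R}e$ *good* if (5) holds there for $\Psi$ and some matrix $B=B(\zeta)$. Translation along $e$ preserves good points and their matrices. A *probe* is a tuple $(e,\zeta,q,B)$ in which $\zeta$ is good with matrix $B$, $\Psi(\zeta)=0$, and $-q$ lies in the relative interior of $\partial\Psi(\zeta)$. In particular, $q\in K$, $e^\top q=1$, and $\zeta^\top q=0$.

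The next lemma adapts the usual blow-up argument for functions of bounded variation [1].

**Lemma 2.** *For every probe, $Be=B\zeta=0$. There are positive sequences $r_k\to0$ and $\varepsilon_k\to\varepsilon\in[0,\infty)$ such that*

$$g_k(w):=\frac{\Psi(\zeta+r_kw)+r_kq^\top w}{r_k\varepsilon_k}$$

*converges locally uniformly on $U_1$ to a function $g$, and one of the following holds.*

*a) $\operatorname{rank}B\ge2$, $g$ is a positive multiple of $w^\top Bw$, $\varepsilon=0$, and $\Psi$ is differentiable at $\zeta$.*

*b) $B=\ell\ell^\top$ and $g(w)=h(\ell^\top w)$, where $h$ is convex and not affine on $(-1,1)$. If $\varepsilon>0$, then $h(0)=0<h(s)$ for $s\ne0$.*

*Proof.* The first part of (5) gives $r_k\to0$ with $\sigma(U_{r_k}(\zeta))\le2^{n+1}\sigma(U_{r_k/2}(\zeta))$. Set $\varepsilon_k:=\sigma(U_{r_k}(\zeta))/r_k^{n-1}$. Integration by parts shows that $\varepsilon_k$ is bounded, since $\Psi$ is Lipschitz near $\zeta$.

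Each $g_k$ is convex, with $g_k\ge0=g_k(0)$, $\Delta g_k(U_1)=1$, and $\Delta g_k(U_{1/2})\ge2^{-n-1}$. Furthermore,

$$\int_{U_1}g_k\,dw\le\int_{U_1}w^\top\nabla g_k\,dw=\int_{U_1}\tfrac12(1-\|w\|^2)\,d\Delta g_k\le\tfrac12.$$

Along a subsequence, $\varepsilon_k\to\varepsilon$ and $g_k\to g$ locally uniformly. We have $g\ge0=g(0)$ and $\Delta g\ne0$. The second part of (5) gives $D^2g=B\,\Delta g$.

Take linear coordinates in which $B=\operatorname{diag}(I_\rho,0)$. Then all mixed second derivatives of $g$ vanish, $\partial_i^2g=0$ for $i>\rho$, and $\partial_i^2g$ is the same distribution $\pi$ for all $i\le\rho$. If $\rho\ge2$, then for each $j$ we can choose $i\le\rho$ with $i\ne j$ and obtain $\partial_j\pi=\partial_i(\partial_i\partial_jg)=0$. So $g$ is a positive multiple of $w^\top Bw$. If $\rho=1$, then $\partial_jg$ is constant for $j>1$, and the constant is zero because $g\ge g(0)$. So $g(w)=h(\ell^\top w)$.

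On $U_1$, the function $\varepsilon g=\lim\varepsilon_kg_k$ is the support function of $\partial\Psi(\zeta)+q$. It is homogeneous of degree one, so in case (a) we get $\varepsilon=0$ and $\partial\Psi(\zeta)=\{-q\}$. In case (b), the last assertion holds because $0$ is in the relative interior of $\partial\Psi(\zeta)+q$.

Finally, $g_k$ is constant along $e$, and $g_k(w+s\zeta)=(1+r_ks)\,g_k(w/(1+r_ks))$. Hence $g$ is constant along $e$ and $\zeta$, which gives $Be=B\zeta=0$. $\square$

Given a probe and a vector $c$, let $\mathcal A(c)$ be the set of normals $\alpha$ of smooth points in $c^\perp$ that satisfy $\alpha^\top q=1$.

**Lemma 3.** *Suppose Assumption 3 holds. Fix a probe, and let $c_1\notin\pm K^*$ satisfy $c_1^\top q=-1$. Then $(\alpha+c_1)^\top B(\alpha+c_1)$ takes at most $2N+1$ values on $\mathcal A(c_1)$.*

*Proof.* Suppose not. Then there are $\alpha_0,\dots,\alpha_N\in\mathcal A(c_1)$ such that the vectors $w_i:=\alpha_i+c_1$ have distinct positive values $w_i^\top Bw_i$. In case (b) of Lemma 2, we can also require $\ell^\top w_i>0$ for all $i$, after changing the sign of $\ell$ if necessary. We construct a second term with $N+1$ forced ratios.

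*Step 1: the limit problem.* We choose $\xi\in U_1$, $\tau<g(\xi)$, and $\Theta>0$ with the following property. For every $w$ near one of the $w_i$, the function

$$P(w,\theta):=\theta\,\big(g(\xi+w/\theta)-\tau\big)$$

is defined for $\theta$ near $\theta(w):=\Theta\sqrt{w^\top Bw}$, has a strict minimum there, and satisfies $\varepsilon P(w,\theta(w))=0$.

In case (a), take $\xi:=0$ and $\tau:=-\eta$ with $\eta>0$ small. Then $P=g(w)/\theta+\eta\theta$, where $g$ is extended as a quadratic form, and the property follows.

In case (b), choose $s_0\in(-1,1)$ and an affine function $\lambda\le h$ that equals $h$ only at $s_0$. This is possible because $h$ is not affine and has at most countably many linear pieces. If $\varepsilon>0$, take $s_0=0$ and $\lambda=0$. Set $\xi:=(s_0-\eta)\ell$ and $\tau:=\lambda(s_0-\eta)$ with $\eta>0$ small. Then

$$P(w,\theta)=\theta\,(h-\lambda)(s_0-\eta+\ell^\top w/\theta)+\lambda'\,\ell^\top w,$$

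and the property holds with $\Theta=1/\eta$.

*Step 2: the second term.* For large $k$, let

$$c_2:=-\zeta-r_k\xi-r_k(\varepsilon_k\tau-q^\top\xi)e+\rho_kc_1,$$

where $\rho_k=o(r_k\varepsilon_k)$ is chosen as follows. The spaces $V_i:=\operatorname{span}\{\alpha_i,c_1,c_2\}$ do not depend on $\rho_k$. Each cone $K^*\cap V_i$ has dimension at most three, so it has at most countably many two-dimensional faces. By avoiding countably many values of $\rho_k$, we ensure that

$$\text{if the span of such a face contains }c_2,\text{ then it contains }c_1. \tag{6}$$

Put $\xi_k:=\xi-(\rho_k/r_k)c_1\to\xi$ and $\tau_k:=\tau+\rho_k/(r_k\varepsilon_k)\to\tau$. Direct substitution gives, for $\theta>0$,

$$\Psi\big(w-(\theta/r_k)c_2\big)=\varepsilon_k\theta\,\big(g_k(\xi_k+w/\theta)-\tau_k\big)-q^\top w. \tag{7}$$

Likewise, $\Psi(-c_2)=r_k\varepsilon_k(g_k(\xi_k)-\tau_k)>0$ for large $k$. Thus $c_2\notin-K^*$, and Assumption 2 holds. Since $c_2\to-\zeta$, which is negative on $\operatorname{int}K$, we also have $Q_1\not\subseteq Q_2$.

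*Step 3: the forced ratios.* Fix $i$. For $s$ in a small compact interval $I$ around $1$, let

$$m_k(s):=\inf_{\gamma\ge0}\Psi(s\alpha_i+c_1-\gamma c_2).$$

The objective is convex in $\gamma$, so its local minima are global. By (7) and Step 1, the infimum is attained for large $k$. Uniformly on $I$, we have $m_k(s)\to1-s$ and $r_k\gamma\to\theta(s\alpha_i+c_1)$ for all minimizers $\gamma$. The convex function $m_k$ therefore has a zero $s_k\to1$. It is positive to the left of $s_k$ and negative at the right endpoint $\bar s$ of $I$.

It follows that $\mu:=s_k\alpha_i+c_1$ lies on the boundary of $Q_2^*=K^*+\mathbb{R}_+c_2$. Choose a nonzero $p'\in Q_2$ with $\mu^\top p'=0$. The vector $\bar s\alpha_i+c_1$ lies in $\operatorname{int}K^*+\mathbb{R}_+c_2$ and is therefore positive at $p'$. Hence $\alpha_i^\top p'>0$ and $c_1^\top p'<0$. In particular, $Q_2\not\subseteq Q_1$, and the pair is admissible.

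The numbers $\gamma\ge0$ with $\mu-\gamma c_2\in K^*$ are the minimizers for $s=s_k$. Suppose there are two of them, $\gamma\ne\gamma'$. The vectors $\mu$ and $c_2$ are linearly independent: a positive multiple would give $Q_1\subseteq Q_2$, and a negative one would contradict $\mu\in Q_2^*$. So $\mu-\gamma c_2$ and $\mu-\gamma'c_2$ are independent vectors of $K^*\cap V_i$. Both vanish at $p'$, since $\mu^\top p'=0\le c_2^\top p'$. Thus $p'$ exposes a two-dimensional face whose span contains $c_2$ but not $c_1$, contrary to (6).

The minimizer $\gamma_i$ is therefore unique, and Lemma 1 shows that it is forced. The limits $r_k\gamma_i\to\theta(w_i)$ are positive and distinct. For large $k$ we obtain $N+1$ forced ratios, a contradiction. $\square$

We now express Lemma 3 in coordinates adapted to a probe. Let $m:=n-2\ge2$. Write $x=(u;v;z)\in\mathbb{R}^m\times\mathbb{R}\times\mathbb{R}$ so that $q=(0;0;1)$ and $\zeta^\top x=v$. We transform $B$ as a quadratic form on dual vectors and denote its leading $m\times m$ block by $B_0$. Since $Be=B\zeta=0$ and $e^\top q=1$, we have $\operatorname{rank}B_0=\operatorname{rank}B\ge1$.

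The section $v=1$ of $K$ is the epigraph of a closed convex function $\varphi(u)$. Let $\Omega$ be the interior of its domain, and let $H(u)$ be the derivative of $\nabla\varphi$ given by (F1). Up to scaling, the smooth points whose normals are positive at $q$ are exactly the points $(u;1;\varphi(u))$ with $\varphi$ differentiable at $u\in\Omega$. Their normals have the form $(-\nabla\varphi(u);*;1)$.

**Lemma 4.** *Suppose Assumption 3 holds, and fix a probe. Then $H(u)B_0=\kappa(u)I$ for some scalar $\kappa(u)\ge0$ at almost every $u\in\Omega$. Furthermore:*

*a) If $\kappa=0$ almost everywhere, then $B\alpha$ takes at most $2N+1$ values on $\mathcal A(c)$ for every $c\notin\pm K^*$ with $c^\top q\ne0$.*

*b) Otherwise, $B_0$ is positive definite. Up to a null set, $\{\kappa\ne0\}$ is a countable union of sets on each of which $\varphi$ is a positive multiple of $u^\top B_0^{-1}u$ plus an affine function.*

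*Proof.* For $y\in\mathbb{R}^m$ and a differentiability point $u\in\Omega$, let

$$t:=\varphi(u)-y^\top u,\qquad a:=\nabla\varphi(u)-y,\qquad F:=\tfrac12a^\top B_0a.$$

We consider only pairs $(u,y)$ with $a\ne0$. For these, $c_1:=(y;t;-1)\notin\pm K^*$. Lemma 3 says that

$$F\text{ takes at most }2N+1\text{ values for each fixed }(y,t). \tag{8}$$

Near a pair with $a_j\ne0$, the quantity $t$ is strictly monotone in $u_j$, with slope bounded away from zero. Let $\hat u$ be $u$ with entry $j$ deleted. Then $(u,y)\mapsto(\hat u,y,t)$ is locally a bi-Lipschitz map between open sets, which we call a *chart*. Countably many charts cover all the pairs under consideration. In each chart, $F$ is differentiable almost everywhere by (F1), with

$$dF=(HB_0a)^\top du-(B_0a)^\top dy,\qquad dt=a^\top du-u^\top dy.$$

By (8) and (F4), $\partial F/\partial\hat u=0$ almost everywhere. This means that $HB_0a$ is a multiple of $a$. For almost every $u$ this holds for almost every $y$, hence for all $a$. So $HB_0=\kappa I$, and taking traces gives $\kappa\ge0$.

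Give each such $u$ the *label* $(\kappa,b,\omega)$, where

$$b:=B_0\nabla\varphi-\kappa u,\qquad\omega:=\tfrac12\nabla\varphi^\top B_0\nabla\varphi-\kappa\varphi.$$

Substitution shows that

$$F=\kappa t-b^\top y+\omega+\tfrac12y^\top B_0y,\qquad dF=\kappa\,dt+(B_0y-b)^\top dy.$$

For given $(y,t)$, the value and differential of $F$ thus determine the label. Take any two charts and view the two copies of $F$ as functions of $(\hat u,\hat u',y,t)$. By (F4),

$$\text{for almost all }(\hat u,\hat u',y,t),\text{ equal values of }F\text{ imply equal labels of }u\text{ and }u'. \tag{9}$$

a) Suppose the assertion fails. Then for some $(y,t)$ there are $2N+2$ points $u$ with distinct values of $B_0\nabla\varphi(u)$. Take a chart around each. By the continuity in (F1), these values remain distinct under small changes of $(y,t)$ and of the coordinates $\hat u$. For almost every such change, $\kappa=0$ at all the points, so their labels are distinct. By (9), their values of $F$ are distinct too. This contradicts (8).

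b) Here $B_0$ is invertible, hence positive definite. Let $\Omega_0$ consist of the points whose label is shared only by a null set of points. We show that $\Omega_0$ is null. By Fubini's theorem, the pairs $(u,u')$ with $u\in\Omega_0$ and equal labels form a null set in $\mathbb{R}^{2m}$.

Use the same chart for $u$ and $u'$. Where $u\ne u'$, the equation $\varphi(u)-\varphi(u')=y^\top(u-u')$ can be solved locally for one entry of $y$. So $(\hat u,\hat u',y,t)\in\mathbb{R}^{3m-1}$ is locally a Lipschitz function of $u$, $u'$, and the other $m-1$ entries of $y$. Such maps send null sets to null sets. By (9), the tuples $(\hat u,\hat u',y,t)$ with $u\in\Omega_0$ and equal values of $F$ therefore form a null set.

On the other hand, by (8), almost every $(\hat u,y,t)$ shares its value of $F$ with a set of $\hat u'$ of positive measure. Hence $\Omega_0$ is null. Only countably many labels occur on sets of positive measure. On a set with a fixed label and $\kappa\ne0$,

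$$\kappa\varphi(u)=\tfrac12(\kappa u+b)^\top B_0^{-1}(\kappa u+b)-\omega.\qquad\square$$

## 4 Cones and Cross-Sections with Boundedly Many Cuts

### 4.1 The Main Result

**Theorem 2.** *Let $K\subseteq\mathbb{R}^n$ be a regular cone with $n\ge4$.*

*a) If $K\cong\mathbb{L}^n$, then $\nu(K)=1$.*

*b) If $K$ is polyhedral, then $n-2\le\nu(K)<\infty$. The lower bound is attained by $\mathbb{R}^n_+$.*

*c) In every other case, there are admissible pairs with arbitrarily many forced ratios, and $\nu(K)=\infty$.*

*Proof.* Parts (a) and (b) are Theorem 1 and Proposition 1. For (c), suppose Assumption 3 holds. We show that $K$ is polyhedral or $K\cong\mathbb{L}^n$.

*Case 1: every probe falls under Lemma 4(a).* Associate with each probe the bilinear map

$$T(\alpha,\alpha'):=B\big((q^\top\alpha')\alpha-(q^\top\alpha)\alpha'\big).$$

We claim that, for any linearly independent $\alpha,\alpha'\in K^*$, some probe has $T(\alpha,\alpha')\ne0$.

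Take $e:=\alpha+\alpha'$. Since $-\alpha=\alpha'-e$, the set $G$ is a union of lines with direction $\alpha$. The function $\alpha^\top x$ is not constant on $\{x\in K:e^\top x=1\}$. On each of these lines, $\Psi$ therefore majorizes two affine functions with different slopes, so it is not affine. By (F3), $(\alpha^\top B\alpha)\sigma$ has positive mass on $G\setminus\mathbb{R}e$. Hence some probe has $B\alpha\ne0$. As $Be=0$ and $e^\top q=1$, it satisfies $T(\alpha,\alpha')=B\alpha\ne0$. This proves the claim.

The maps $T$ lie in a finite-dimensional space. Choose finitely many probes, with data $(q_j,B_j)$ for $j=1,\dots,R$, whose maps span all of them. Let $c\notin\pm K^*$ satisfy $c^\top q_j\ne0$ for all $j$. For a normal $\alpha$ of a smooth point in $c^\perp$, record for each $j$ either that $\alpha^\top q_j=0$ or the vector $B_j\alpha/\alpha^\top q_j$. By Lemma 4(a), at most $D:=(2N+2)^R$ records occur. Two normals with the same record annihilate every $T$, so they are parallel. The smooth points in $c^\perp$ thus lie on at most $D$ supporting hyperplanes.

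Pass to a compact base of $K$. By Fubini's theorem, for almost every hyperplane meeting its relative interior, the smooth points of $K$ are dense in the relative boundary of the section. Almost every such section is therefore a polytope with at most $D$ facets. By taking limits, every hyperplane section through the relative interior is a polytope. Klee [11] proved that a convex body is a polytope if all its two-dimensional sections through an interior point are polygons. The base has dimension at least three, so $K$ is polyhedral.

*Case 2: some probe falls under Lemma 4(b).* Then $\operatorname{bd}K$ shares a set of positive surface measure with the quadric cone over an elliptic paraboloid. After a linear transformation, this quadric is

$$\Sigma:=\{x:\ x^\top Jx=0\},\qquad J:=\operatorname{diag}(-1,\dots,-1,1).$$

Consider an arbitrary probe, with its adapted coordinates. At almost every point of $\Sigma\cap\operatorname{bd}K$, the cone $K$ is smooth and has the same tangent hyperplane as $\Sigma$. This hyperplane contains $q$ only on a null subset of $\Sigma$. So, on a subset of $\Omega$ of positive measure, $\varphi$ agrees with a smooth function whose graph lies in $\Sigma\cap\{v=1\}$. That function has a nonsingular Hessian because $\Sigma$ is nondegenerate. By (F4), $H$ is nonsingular almost everywhere on this subset. Since $B_0\ne0$, we get $\kappa\ne0$ there.

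By Lemma 4(b), $\operatorname{rank}B=m\ge2$, and $\Sigma$ shares a set of positive measure with a quadric

$$vz=k\,u^\top B_0^{-1}u+v\,l^\top u+k'v^2,\qquad k>0.$$

Both quadrics are irreducible, so they coincide. The displayed one contains $q=(0;0;1)$ and has tangent hyperplane $v=0$ there. With Lemma 2(a), we conclude that every probe satisfies

$$\Psi\text{ is differentiable at }\zeta,\qquad\zeta^\top J\zeta=0,\qquad J\zeta\in K\cup-K. \tag{10}$$

Now fix $e\in\operatorname{int}K^*$, so that $G=\mathbb{R}^n$. Let $S$ be the set of nonzero points of $\operatorname{bd}K^*$ in the support of $\sigma$. The points $\zeta$ of probes are dense in $S$, so the last two conditions of (10) hold throughout $S$. Near any other nonzero boundary point, $\Psi$ is affine. Such a point lies in the relative interior of a facet of $K^*$, that is, of a face of dimension $n-1$.

In particular, every extreme ray of $K^*$ is generated by some $\zeta\in S\subseteq\pm\operatorname{bd}\mathbb{L}^n$. For a generator $\zeta'$ of another extreme ray, $\zeta'^\top J\zeta$ is positive if both lie in the same one of $\pm\mathbb{L}^n$, and negative otherwise. Since $J\zeta\in K\cup-K$, this sign does not depend on $\zeta'$. As $K^*$ has at least three extreme rays, they all lie in the same one of the two cones. We may thus assume $K^*\subseteq\mathbb{L}^n\subseteq K$.

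Suppose $K^*\ne\mathbb{L}^n$. Then some point of $\operatorname{bd}K^*$ lies in $\operatorname{int}\mathbb{L}^n$. It is not in $S$, so it belongs to a facet $\Phi=K^*\cap\bar x^\perp$, where $\bar x\in K\setminus\mathbb{L}^n$ and $e^\top\bar x=1$. On the full-dimensional cone $\Phi':=\Phi+\mathbb{R}e$ we have $\Psi(\mu)=-\bar x^\top\mu$.

Every $\mu^0\in\operatorname{bd}\Phi'\setminus\mathbb{R}e$ has the form $\zeta+te$ with $\zeta\ne0$ in the relative boundary of $\Phi$. Then $\zeta\in S$, so $\zeta\in\operatorname{bd}\mathbb{L}^n$. Let $x':=J\zeta/e^\top J\zeta\in\mathbb{L}^n\subseteq K$. The vectors $-x'$ and $-\bar x$ are distinct subgradients of $\Psi$ at $\mu^0$. The linear function $(x'-\bar x)^\top\mu$ vanishes at $\mu^0$ and is nonnegative on $\Phi'$, hence positive on $\operatorname{int}\Phi'$. Therefore $\Psi$ has a kink at $\mu^0$ along every line through $\mu^0$ that meets $\operatorname{int}\Phi'$.

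Fix $w\notin\Phi'$. Every line with direction $w$ that meets $\operatorname{int}\Phi'$ also meets $\operatorname{bd}\Phi'$, and almost none of these lines meets $\mathbb{R}e$. By (F3), $\sigma(\operatorname{bd}\Phi'\setminus\mathbb{R}e)>0$. So $\Psi$ is nondifferentiable at some good point, contrary to (10). Hence $K^*=\mathbb{L}^n$ and $K=\mathbb{L}^n$. $\square$

Combining Theorem 2 with Proposition 2 gives the converse of Theorem 1.

**Corollary 1.** *A regular cone $K\subseteq\mathbb{R}^n$ with $n\ge3$ has $\nu(K)=1$ if and only if $K\cong\mathbb{L}^n$ or $K\cong\mathbb{R}^3_+$.*

For the cones commonly used in optimization, one disjunction already defeats every finite family. Call a set *definable* if it is first-order definable in the real field with the exponential function. Semialgebraic sets are definable.

**Corollary 2.** *Let $K\subseteq\mathbb{R}^n$, $n\ge4$, be a definable regular cone that is neither polyhedral nor isomorphic to $\mathbb{L}^n$. Then some admissible pair has a nontrivial interval of forced ratios. No finite family of the cuts $f_\beta\ge0$ describes its hull.*

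*Proof.* The triples $(c_1,c_2,\beta)$ with $(c_1,c_2)$ admissible and $\beta$ forced form a definable set. The structure is o-minimal [15]. Hence, in a definable family of subsets of $\mathbb{R}$, the finite members have bounded size and the infinite members contain intervals [7, Chapter 3]. Now apply Theorem 2(c). $\square$

Corollary 2 covers the positive semidefinite cones of order at least three, and the $p$-order cones with $1<p<\infty$, $p\ne2$, and $n\ge4$. It also covers every nonpolyhedral product of two or more nonzero definable regular cones.

We return to the setting of the introduction. The next result shows that ellipsoids and paraboloids, the sets covered by [16, Corollary 1], are the only nonpolyhedral possibilities.

**Corollary 3.** *Let $C\subseteq\mathbb{R}^d$, $d\ge3$, be closed, convex, full-dimensional, and line-free. Suppose $C$ is not a polyhedron, an ellipsoid, or a paraboloid. Then for every $N$ there is a two-term disjunction on $C$, with strictly feasible and non-nested terms, whose closed convex hull is not described by any $N$ cuts obtained from (1). If $C$ is definable, for example a hyperboloid, one disjunction works for all $N$.*

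*Proof.* Let $K$ be the closed conic hull of $C\times\{1\}$, a regular nonpolyhedral cone. If $K\cong\mathbb{L}^{d+1}$, then $C$ would be affinely equivalent to $\{x\in\mathbb{L}^{d+1}:a^\top x=1\}$ with $a\in\mathbb{L}^{d+1}$, an ellipsoid or a paraboloid. So Theorem 2(c) applies to $K$, as does Corollary 2 when $C$ is definable.

With $c_i=(l_i;-l_{i,0})$, the concave envelope of the left-hand side of (1) is $f_\beta(x;1)$. A point of $\operatorname{int}K$ that forces a ratio can be scaled into $C\times\{1\}$. If a finite family omits that ratio, it leaves nearby points of $(C\times\{1\})\setminus Q$ uncut. These points lie outside $\overline{\operatorname{conv}}(C_1\cup C_2)\times\{1\}$. $\square$

**Remark 1.** *Writing $C$ as a cross-section of a larger cone, as [16] does for hyperboloids, does not help. A concave envelope taken over a larger set is at least as large, so each cut can only become weaker.*

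### 4.2 Two Examples

We finish with two explicit instances of Corollary 2.

#### 4.2.1 A Second-Order Cone and One Nonnegative Variable

Consider $x_1\ge2x_4\ \vee\ x_2\ge x_4$ on $K=\mathbb{L}^3\times\mathbb{R}_+$. This is the homogenization of a disjunction on $\mathbb{L}^3$ of the kind studied in [10]. The maximum in (2) separates over the two factors. For $\frac12<s<1$, let

$$x(s):=\big(-s;\ 0;\ 1;\ (1-s^2)/2\big)\in\operatorname{int}K.$$

By (3),

$$2f_\beta(x(s))=\sqrt{1+\beta^2(1-s^2)}-s-\min\{2,\beta\}(1-s^2).$$

The Cauchy–Schwarz inequality gives $s+\beta(1-s^2)\le\sqrt{1+\beta^2(1-s^2)}$, with equality only at $\beta=1/s$. So $x(s)$ satisfies every cut and is tight only for the ratio $1/s$. Every ratio in $(1,2)$ is forced. Adding one nonnegative variable to $\mathbb{L}^3$ thus raises the required number of cuts from one to infinity.

#### 4.2.2 The Positive Semidefinite Cone of Order Three

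Consider $X_{11}-X_{22}\ge4X_{33}\ \vee\ X_{12}\ge X_{33}$ on the cone of $3\times3$ positive semidefinite matrices. The map

$$X\mapsto\big((X_{11}-X_{22})/2;\ X_{12};\ (X_{11}+X_{22})/2;\ X_{33}\big)$$

sends this cone and disjunction to those of the previous example. Let $X(s)$ be the preimage of $x(s)$ with $X_{13}=X_{23}=0$. It is positive definite, and the map sends $\{Y:0\preceq Y\preceq X(s)\}$ onto $K\cap(x(s)-K)$. By (2), $f_\beta(X(s))=f_\beta(x(s))$ for every $\beta$. Again every ratio in $(1,2)$ is forced. For order two, in contrast, the cone is isomorphic to $\mathbb{L}^3$ and one cut suffices.
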